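\documentclass[10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\du}{\mathfrak{d}}
\newcommand{\gu}{\mathfrak{g}}
\newcommand{\po}{\mathfrak{p}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\diag}{diag}

\title[Backstepping and double bracket control]{Backstepping and double bracket control of Lie-Poisson systems: a short proof of the IDA-PBC form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hochgerner has shown that a double bracket feedback turns a Lie-Poisson system on a direct product, with Kaluza-Klein kinetic energy, into a system of the form required by interconnection and damping assignment -- passivity based control (IDA-PBC). We give a short proof of this theorem under its original hypotheses. The proof factors the interconnection and damping tensors through one block diagonal map, and needs no momentum map or conservation law.
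\end{abstract}

\maketitle

\section{Introduction}

Two ways of stabilizing a mechanical system by feedback meet in the work of Hochgerner \cite{H23}. The method of controlled Lagrangians (\cite{BLM01,H20}) reshapes the kinetic energy through forces in symmetry directions. Interconnection and damping assignment -- passivity based control (IDA-PBC, \cite{OSME02}) asks for a closed loop $\dot x=(\Pi_d-\RR_d)\,\delta h_d/\delta x$ with $\Pi_d$ skew and $\RR_d$ symmetric and semi-definite. The main result of \cite{H23}, Theorem~2.13 there, says that kinetic energy shaping, combined with the double bracket dissipation of \cite{BKMR96}, produces a closed loop of this form.

The phase space is the dual of a direct product $\du\times\gu$ of Lie algebras, which may be non-Abelian and infinite dimensional. The Hamiltonian is a Kaluza-Klein kinetic energy, the control acts on $\gu^*$, and the shaped metric on $\du$ is assumed to be an inner product. This note contains the following:
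\begin{enumerate}
\item
Theorem~\ref{thm:main} restates \cite[Theorem~2.13]{H23} with the same hypotheses, and is proved directly from the definitions. The symmetry and sign properties of the tensors come out of the same step.
\item
Section~\ref{sec:prop}, which is not needed for the proof, reads off the dissipation identity and the tensors in the original variables. In finite dimensions it also determines when $\Pi_d$ satisfies the Jacobi identity. This is the case for the satellite with a rotor.
\end{enumerate}

The idea is that all terms which the control adds to the Lie-Poisson tensor of $\du^*$ pass through one map $E$. The transpose of $E$ sends the derivative of the new energy, up to a constant gain, to a pair $(N,w)$. Here $N$ is the double bracket term and $w$ is the deviation of the actuated momentum from its target. The theorem then comes down to the identity
\[
 \begin{pmatrix} w-N\\ -w-N\end{pmatrix}
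 =
 \begin{pmatrix}0&1\\-1&0\end{pmatrix}\begin{pmatrix}N\\ w\end{pmatrix}
 -
 \begin{pmatrix}N\\ w\end{pmatrix}.
\]
The left side drives the closed loop. The two terms on the right are the interconnection and the damping.

This pattern, a skew matrix minus a diagonal one, is familiar from integrator backstepping (\cite{KKK95}), applied here to a damping control of Jurdjevic-Quinn type (\cite{JQ78}). Bond graph and port Hamiltonian descriptions of backstepping are studied in \cite{V05}, and feedback through an input map and its transpose is standard in port Hamiltonian theory (\cite{SJ14}). These ideas suggested the proof, but no result from these works is invoked. The feedback law, the change of variables, the energy and the tensors are all due to \cite{H23}. The derivation given there is the only earlier proof known to us, and Section~\ref{sec:comp} compares the two.

The theorem is an identity between vector fields. Existence of solutions in infinite dimensions and the stability analysis of the examples in \cite{H23} are not discussed here.

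\section{Double bracket feedback of Lie-Poisson systems}

\subsection{The free system}
Let $\po=\du\times\gu$ be a direct product of Lie algebras, and write $x=(\nu,\alpha)\in\po^*=\du^*\times\gu^*$. We use $\langle\ad(v)^*\nu,v'\rangle=\langle\nu,[v,v']\rangle$. Upper signs refer to the body representation and lower signs to the space representation. In infinite dimensions, duals are regular duals as in \cite{H23}, and the coadjoint operators, tangent maps and transposes needed to write down the equations are understood to exist on them.

Let $\mu_0:\du\to\du^*$ and $\I_0:\gu\to\gu^*$ be symmetric positive definite isomorphisms, and let $\A_0:\du\to\gu$ be linear. The Hamiltonian is $h_0(x)=\frac12\langle x,(\mu_0^{\mathcal P})^{-1}x\rangle$ with the Kaluza-Klein metric
\begin{equation}\label{e:KK}
 \mu_0^{\mathcal P}
 =\begin{pmatrix}\mu_0+\A_0^*\I_0\A_0&\A_0^*\I_0\\ \I_0\A_0&\I_0\end{pmatrix}.
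\end{equation}
Put $(u,X):=\delta h_0/\delta x=(\mu_0^{\mathcal P})^{-1}x$. Then $\nu=\mu_0u+\A_0^*\alpha$, and the free motion is $\dot\nu=\pm\ad(u)^*\nu$, $\dot\alpha=\pm\ad(X)^*\alpha$.

Fix $s\in\{1,-1\}$ and abbreviate
\[
 Jv:=\pm\ad(v)^*\nu,\qquad B:=\mu_0^{-1}\A_0^*,\qquad K:=s\,\I_0 .
\]
The map $J:\du\to\du^*$ depends on $\nu$ and is skew, because the Lie bracket is. Further, $B^*=\A_0\mu_0^{-1}$ and $u=\mu_0^{-1}\nu-B\alpha$.

\subsection{The feedback law}
Let $G:\gu^*\to\gu^*$ be a linear isomorphism. Let $C:\du^*\to\gu^*$ be a linear map for which $\mu_C:=(1+\A_0^*C)^{-1}\mu_0$ exists and is an inner product on $\du$. Thus $\mu_C^{-1}=\mu_0^{-1}+BC$. Define
\begin{equation}\label{e:N}
 N=N(\nu):=KB^*J\mu_C^{-1}\nu,\qquad
 w:=\alpha+C\nu+N,\qquad
 \beta:=G^{-1}w .
\end{equation}
The map $\Phi:x\mapsto z=(\nu,\beta)$ is a diffeomorphism of $\po^*$, inverted by $\alpha=G\beta-C\nu-N$. The controlled system of \cite[(2.10), (2.20), (2.24)]{H23} is
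\begin{equation}\label{e:fb}
 \dot\nu=Ju,\qquad
 \dot\alpha=\pm\ad(X)^*\alpha+\U_{\mathrm{LP}}+\tilde\U_{\mathrm{diss}},
\end{equation}
where, with $dN$ the derivative of $N$ at $\nu$,
\begin{align}
 \U_{\mathrm{LP}}&=\pm G\ad(X)^*\beta\mp\ad(X)^*\alpha-(C+dN)Ju,\label{e:ULP}\\
 \tilde\U_{\mathrm{diss}}&=\mp G\ad(X)^*\beta-w-N.\notag
\end{align}

\begin{remark}[The two descriptions of $\U_{\mathrm{LP}}$]
In \cite[(2.10)]{H23} the force \eqref{e:ULP} is also written as $-G\Ad(g^{\pm1})^*\frac{d}{dt}j$ with $j=\Ad(g^{\mp1})^*(\beta-\alpha)$. The derivative is taken along the free motion, and $g$ is the group variable with body (or space) velocity $X$. This description is not used below, but the agreement is quickly seen. For any curve $\gamma$ in $\gu^*$ we have $\Ad(g^{\pm1})^*\frac{d}{dt}\big(\Ad(g^{\mp1})^*\gamma\big)=\dot\gamma\mp\ad(X)^*\gamma$. This vanishes for $\gamma=\alpha$, which leaves $\pm G\ad(X)^*\beta-\dot w$. Along the free motion $\dot w=\pm\ad(X)^*\alpha+(C+dN)Ju$, and \eqref{e:ULP} results.
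\end{remark}

\subsection{Interconnection and damping}
In the present notation, the energy and the tensors of \cite[Sections~2.E, 2.F]{H23} are
\[
 g_C(\nu,\beta)=\tfrac12\langle\nu,\mu_C^{-1}\nu\rangle+\tfrac12\langle G\beta,K^{-1}G\beta\rangle
\]
and the following maps $\po\to\po^*$:
\begin{equation}\label{e:tensors}
 \Pi_C=\begin{pmatrix}J&-JBK(G^*)^{-1}\\-G^{-1}KB^*J&0\end{pmatrix},\quad
 \RR_C=\begin{pmatrix}-JBKB^*J&0\\0&G^{-1}K(G^*)^{-1}\end{pmatrix}.
\end{equation}
With $T:=T_x\Phi$, their pullbacks are
\[
 h_d=g_C\circ\Phi,\qquad \Pi_d=T^{-1}\Pi_C(T^{-1})^*,\qquad \RR_d=T^{-1}\RR_C(T^{-1})^* .
\]
Since $N$ is quadratic, $h_d$ is of fourth order unless $N$ vanishes identically.

\begin{theorem}[{\cite[Theorem~2.13]{H23}}]\label{thm:main}
Consider the kinetic energy $h_0$ of \eqref{e:KK}, a sign $s$, an isomorphism $G$, and a linear map $C$ for which $\mu_C$ is an inner product. Define $N$ and $\Phi$ by \eqref{e:N}. Then the following three systems are equivalent under $z=\Phi(x)$.
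\begin{enumerate}[\upshape(1)]
\item
The controlled system \eqref{e:fb}. Written out, with $u=\mu_0^{-1}(\nu-\A_0^*\alpha)$, it is
\begin{equation}\label{e:explicit}
\begin{aligned}
 \dot\nu&=\pm\ad(u)^*\nu,\\
 \dot\alpha&=\mp C\ad(u)^*\nu-\alpha-C\nu\\
 &\quad-s\I_0\A_0\mu_0^{-1}\Big(\ad\big(\mu_C^{-1}\ad(u)^*\nu\big)^*\nu
   +\ad(\mu_C^{-1}\nu)^*\big(\ad(u)^*\nu\pm2\nu\big)\Big).
\end{aligned}
\end{equation}
\item
The system $\dot x=(\Pi_d-\RR_d)\,\delta h_d/\delta x$.
\item
The system $\dot z=(\Pi_C-\RR_C)\,\delta g_C/\delta z$.
\end{enumerate}
Here $\Pi_C$ and $\Pi_d$ are skew, while $s\RR_C$ and $s\RR_d$ are symmetric and positive semi-definite.
\end{theorem}

\begin{proof}
Let $E:=\diag(-JB,\,G^{-1}):\gu^*\times\gu^*\to\po^*$. As $J$ is skew, $E^*=\diag(B^*J,\,(G^*)^{-1})$. With $K$ acting on both components, \eqref{e:tensors} reads
\begin{equation}\label{e:factor}
 \Pi_C=\begin{pmatrix}J&0\\0&0\end{pmatrix}+E\begin{pmatrix}0&1\\-1&0\end{pmatrix}KE^*,
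 \qquad
 \RR_C=EKE^* .
\end{equation}
Since $sK=\I_0$ is symmetric and positive, this proves the last sentence of the theorem for $\Pi_C$ and $\RR_C$, and hence for their pullbacks.

(3)$\Leftrightarrow$(1). We have $\delta g_C/\delta z=(\mu_C^{-1}\nu,\,G^*K^{-1}w)$, so the definition of $N$ gives
\begin{equation}\label{e:outputs}
 KE^*\,\frac{\delta g_C}{\delta z}=(N,w).
\end{equation}
Thus (3) is $\dot z=(J\mu_C^{-1}\nu,0)+E(w-N,\,-w-N)$. Because
\[
 \mu_C^{-1}\nu-B(w-N)=(\mu_0^{-1}+BC)\nu-B(\alpha+C\nu)=u,
\]
this says
\begin{equation}\label{e:normal}
 \dot\nu=Ju,\qquad \dot w=-w-N .
\end{equation}
By $\dot w=\dot\alpha+(C+dN)\dot\nu$, system \eqref{e:normal} is the same as
\[
 \dot\nu=Ju,\qquad \dot\alpha=-(C+dN)Ju-w-N .
\]
This is \eqref{e:fb}, where the terms containing $X$ cancel. It is also \eqref{e:explicit}, since $w+N=\alpha+C\nu+2N$ and the product rule, applied to $N=\pm KB^*\ad(\mu_C^{-1}\nu)^*\nu$, yields
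\[
 dN\,Ju=KB^*\Big(\ad\big(\mu_C^{-1}\ad(u)^*\nu\big)^*\nu+\ad(\mu_C^{-1}\nu)^*\ad(u)^*\nu\Big).
\]

(2)$\Leftrightarrow$(3). The chain rule gives $\dot z=T\dot x$ and $\delta h_d/\delta x=T^*\,\delta g_C/\delta z$. So (3) is obtained by applying the isomorphism $T$ to both sides of (2).
\end{proof}

\begin{remark}[Backstepping]
Let $s=1$ and $a=\alpha+C\nu$, so that $\dot\nu=J\mu_C^{-1}\nu-JBa$. If $a$ could be prescribed, the damping control of \cite{JQ78} for the energy $\frac12\langle\nu,\mu_C^{-1}\nu\rangle$, with gain $K$, would be $a=-N$. Only $\dot a$ can be prescribed, so backstepping (\cite{KKK95}) introduces the error $w=a+N$ and adds $\frac12\langle w,K^{-1}w\rangle$ to the energy. The result is $g_C$. In \eqref{e:normal}, the term $-w$ damps the error and the term $-N$ cancels the cross term in the derivative of $g_C$.
\end{remark}

\section{Properties of the closed loop}\label{sec:prop}

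The hypotheses of Theorem~\ref{thm:main} remain in force.

\subsection{Energy balance}
By \eqref{e:factor} and \eqref{e:outputs}, every solution satisfies
\[
 \frac{d}{dt}g_C
 =-\Big\langle KE^*\frac{\delta g_C}{\delta z},E^*\frac{\delta g_C}{\delta z}\Big\rangle
 =-s\langle N,\I_0^{-1}N\rangle-s\langle w,\I_0^{-1}w\rangle .
\]
This is the identity \cite[(2.26)]{H23} on which the stability arguments of that paper rest.

\subsection{The tensors in the original variables}
Put $D=C+dN$. Then
\[
 T^{-1}=\begin{pmatrix}1&0\\-D&G\end{pmatrix},\qquad
 E_d:=T^{-1}E=\begin{pmatrix}-JB&0\\DJB&1\end{pmatrix},
\]
and \eqref{e:factor} pulls back to
\[
 \Pi_d=\begin{pmatrix}J&-JD^*\\-DJ&DJD^*\end{pmatrix}+E_d\begin{pmatrix}0&1\\-1&0\end{pmatrix}KE_d^*,
 \qquad \RR_d=E_dKE_d^* .
\]
In particular $\Pi_d$ and $\RR_d$, like $h_d$, do not depend on $G$.

\subsection{The Jacobi identity}
According to \cite[Remark~2.12]{H23}, the Jacobi identity for $\Pi_d$ generally fails outside the cases where $\A_0=0$ or $\du$ is Abelian. The exact condition is as follows.

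\begin{proposition}\label{prop:jac}
Let $\du$ and $\gu$ be finite dimensional. Then $\Pi_d$ is a Poisson tensor if, and only if, $[B\gu^*,B\gu^*]$ lies in the center of $\du$.
\end{proposition}

\begin{proof}
Since $\Phi$ is a diffeomorphism, we may work with $\{f,f'\}=\langle\Pi_C\,\delta f/\delta z,\delta f'/\delta z\rangle$. The Jacobiator is a derivation in each argument, so it is enough to test it on linear functions. These are the functions
\[
 \ell_{v,Y}=\langle\nu,v\rangle+\langle G\beta+KB^*\nu,Y\rangle,\qquad (v,Y)\in\po .
\]
With $\hat Y:=BKY$ we have $\delta\ell_{v,Y}/\delta z=(v+\hat Y,G^*Y)$, which $\Pi_C$ maps to $(Jv,\,-G^{-1}KB^*J(v+\hat Y))$. Hence
\[
 \{\ell_{v_1,Y_1},\ell_{v_2,Y_2}\}
 =\langle Jv_1,v_2\rangle-\langle J\hat Y_1,\hat Y_2\rangle
 =\pm\,\ell_{[v_1,v_2]-[\hat Y_1,\hat Y_2],\,0}.
\]
By the Jacobi identity in $\du$, the Jacobiator of three such functions is the cyclic sum of $-\langle\nu,[[\hat Y_1,\hat Y_2],v_3]\rangle$. It vanishes if all brackets $[\hat Y_1,\hat Y_2]$ are central. For the converse take $v_1=v_2=0$, and note that $\hat Y$ ranges over $B\gu^*$.
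\end{proof}

\begin{remark}[Satellite with a rotor]
In \cite[Section~3]{H23} one has $\du=\R^3$, $\gu=\R$, $Jv=\nu\times v$, $B=e_3/I_3$ and $K=si_3$, where $I_3$ and $i_3$ are the moments of inertia of carrier and rotor about the rotor axis. The image of $B$ is a line, so $\Pi_d$ is Poisson by Proposition~\ref{prop:jac}, although $\A_0\neq0$ and $\du$ is not Abelian. In the coordinates $(\nu,\,w+si_3\nu^3/I_3)$ it is the rigid body tensor, with the last coordinate as an additional Casimir function.
\end{remark}

\section{Comparison to the momentum map derivation}\label{sec:comp}

The proof printed after Theorem~2.13 in \cite{H23} is the last step of a derivation which runs through Sections~2.B, 2.C, 2.E and 2.F of that paper. The control is lifted to a vertical vector field on the cotangent bundle of the group, and a controlled momentum map is shown to be conserved (\cite[Proposition~2.2]{H23}). This yields an intermediate closed loop with $\dot\beta=\pm\ad(X)^*\beta$. The dissipative control is then added, the equations are rewritten in terms of the derivatives of $g_C$, and the tensors are read off. Their symmetry and sign properties are stated without a calculation, and the energy balance is computed separately.

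The dissipative control removes exactly the term $\pm\ad(X)^*\beta$ which the conservation law provides. This is why the lift, the conservation law and the intermediate system can all be omitted, and why the Lie bracket of $\gu$ does not appear in \eqref{e:normal}. The factorization \eqref{e:factor} then replaces the rewriting of the equations, the check of the tensor properties and the energy calculation. It also treats every $G$ at once, whereas the rewriting in \cite[Section~2.F]{H23} uses $\delta g_C/\delta\beta=s\I_0^{-1}\beta$, the formula for $G=1$.

Both arguments are elementary, and they share the substitution of $\alpha=w-C\nu-N$ into $u$, the product rule for $N$ and the chain rule for $\Phi$. The longer route has the further purpose of linking the control to the matching conditions for controlled Lagrangians. That link is not part of Theorem~\ref{thm:main}.

\end{document}
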